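# Nonlinear and Adaptive Optimal Recovery in $L_p$ Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial derivative of a function is to be recovered at a point from the Riesz transform of the function, which is known up to an $L_2$ error. The Fourier transform of the function lies in a weighted $L_p$ ball. We determine the exact minimax error among all algorithms for every $0<p\le\infty$. Earlier solutions concern the convex classes, $p\ge1$. For $p<1$ the error is finite if and only if $p$ is at least an explicit critical exponent. It is then attained by an explicit nonlinear filter, while every linear algorithm has infinite error. We also construct a thresholding algorithm that uses neither $p$ nor the smoothness or radius of the class. On all the classes at once, and at every noise level, its error equals the modulus of continuity at twice the noise level. We show that this is the exact price of adaptation.

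**Mathematics Subject Classifications:** 41A65, 62G07

**Key Words:** Adaptation, exact constants, linear functionals, modulus of continuity, nonconvex classes, Riesz transform.

**Short title:** Nonlinear and Adaptive Optimal Recovery

## 1 Introduction

In optimal recovery one knows a transform of a function up to a bounded error, together with a class that contains the function. The aim is to compute a functional of the function with the least worst-case error. When the functional is linear and the class is convex and symmetric, this error equals a modulus of continuity and is attained by a linear algorithm; see Micchelli and Rivlin (1977). Donoho and Liu (1991) and Donoho (1994) turn such algorithms into nearly minimax statistical estimators.

We study the recovery of a partial derivative from the Riesz transform, over Sobolev classes defined by an $L_p$ moment of the Fourier transform. The following work is closest to ours.

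1. **Bounds for $L_p$ Sobolev classes.** The case $p=2$ was solved in increasing generality by Taikov (1969), Donoho and Low (1992) and Klemelä and Tsybakov (2004). Klemelä (n.d.), Theorem 1, gives upper and lower bounds for $p>1$, which leave a gap when $p\ne2$. That article also solves the case $p=1$ for function values and for univariate derivatives of even order.

2. **Carlson type inequalities.** On the Fourier side the modulus of continuity is given by the best constant in a weighted multiplicative inequality. Such constants were found by Levin (1948), Kjellberg (1956) and Barza, Burenkov, Pečarić and Persson (1998); see also Pagliarin and Simonov (2026). Osipenko (2016, 2023) solves the associated recovery problems for exponents at least one. After a change of variables, his results close the gap in item 1 when $1\le p<\infty$ and the class is known.

3. **Nonconvex classes.** Cai and Low (2004) show that linear estimators can perform badly over unions of convex sets, and they construct nonlinear estimators for these sets.

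4. **Adaptation.** The discrepancy principle of Morozov (1966) and Lepski's balancing principle tune an algorithm without knowing the class. They lead to optimal orders of error; see Goldenshluger and Pereverzev (2000) and Bauer and Munk (2007). When the noise is bounded in every coordinate, soft thresholding is nearly optimal on all solid classes at once (Donoho, Johnstone, Kerkyacharian and Picard 1995).

The exact solutions in items 1 and 2 need a class that is convex and known. We remove both requirements.

Theorem 1 replaces the bounds of Klemelä (n.d.) by an equality, valid among all algorithms and for all $0<p\le\infty$. Its new part is $p<1$. There the minimax error is strictly larger than the modulus of continuity whenever it is finite, and Theorem 2 shows that linear algorithms fail completely. Theorem 4 extends the nonlinear construction to arbitrary monotone integral constraints.

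Theorem 3 is new for $p\ge1$ as well. It gives one explicit algorithm that attains the exact adaptive constant simultaneously for all exponents, smoothness indices and radii. The result is not asymptotic.

Section 2 states the results, Section 3 contains the proofs, and Section 4 discusses their scope.

## 2 Results

### 2.1 The setting

**The functional.** All functions are real-valued. We put
$$\widehat f(\omega)=(2\pi)^{-d}\int_{\mathbf R^d}f(x)e^{-ix^T\omega}dx,\qquad\text{so that}\qquad \|f\|_2^2=(2\pi)^d\int|\widehat f|^2 .$$
We identify $f$ with its Fourier transform, a measurable function with $\widehat f(-\omega)=\overline{\widehat f(\omega)}$. Fix a multi-index $\alpha$ of order $r\ge0$, and let $\mathcal X$ be the set of $f$ with $\int|\omega^\alpha\widehat f|<\infty$. For $f\in\mathcal X$ we want to recover
$$Tf=f^{(\alpha)}(0)=i^r\int_{\mathbf R^d}\omega^\alpha\widehat f(\omega)\,d\omega .$$

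**Smoothness condition.** For $0<p<\infty$ let
$$\rho_{\beta,p}^p(f)=(2\pi)^d\int_{\mathbf R^d}\|\omega\|^q|\widehat f(\omega)|^pd\omega,\qquad q=p(\beta+d/2)-d,$$
and let $\rho_{\beta,\infty}(f)=\operatorname{ess\,sup}\|\omega\|^{\beta+d/2}|\widehat f(\omega)|$. The Sobolev class is
$$\mathcal F_{\beta,p,L}=\{f\in\mathcal X:\rho_{\beta,p}(f)\le L\}.$$
We assume throughout that $\beta>r+d/2$ and $L>0$.

A nonempty class $\mathcal F\subset\mathcal X$ is *solid* if $f\in\mathcal F$ and $|\widehat g|\le|\widehat f|$ imply $g\in\mathcal F$. Every $\mathcal F_{\beta,p,L}$ is solid.

**Riesz transform.** Let $0\le\gamma<d$ and $(R_\gamma f)^\wedge(\omega)=\|\omega\|^{-\gamma}\widehat f(\omega)$. The data $Y$ satisfy $\|Y-R_\gamma f\|_2\le\epsilon$, where $\epsilon>0$ is known.

**Minimax error and modulus of continuity.** An algorithm is any real-valued map $A$ of the data. Define
$$e_\epsilon(A,\mathcal F)=\sup_{f\in\mathcal F}\ \sup_{\|Y-R_\gamma f\|_2\le\epsilon}|A(Y)-Tf|,\qquad \mathcal E_\epsilon(\mathcal F)=\inf_Ae_\epsilon(A,\mathcal F),$$
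$$\Omega(\epsilon,\mathcal F)=\sup\{|Tf|:f\in\mathcal F,\ \|R_\gamma f\|_2\le\epsilon\}.$$

**Normalized spectrum.** Let $d\nu=|\omega^\alpha|^2\|\omega\|^{2\gamma}d\omega$, and write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$. Put $\delta=(2\pi)^{-d/2}\epsilon$ and $M=(2\pi)^{-d/p}L$. The functions
$$u_f(\omega)=\frac{\operatorname{Re}[i^r\widehat f(\omega)]}{\omega^\alpha\|\omega\|^{2\gamma}},\qquad y(\omega)=\frac{\operatorname{Re}[i^r\widehat Y(\omega)]}{\omega^\alpha\|\omega\|^{\gamma}}$$
are defined almost everywhere and are real and even. They satisfy
$$Tf=\int u_f\,d\nu,\qquad\|y-u_f\|_\nu\le\delta.\tag{1}$$

For $p<\infty$ put
$$b(\omega)=|\omega^\alpha|^{p-2}\|\omega\|^{q+2\gamma(p-1)},\qquad\|u\|_b^p=\int b|u|^pd\nu .$$
For $p=\infty$ put $b(\omega)=|\omega^\alpha|\,\|\omega\|^{\beta+d/2+2\gamma}$ and $\|u\|_b=\operatorname{ess\,sup}b|u|$.

A real even $u\in L_1(\nu)$ defines $f_u\in\mathcal X$ by $\widehat f_u=i^{-r}\omega^\alpha\|\omega\|^{2\gamma}u$, and
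$$Tf_u=\int u\,d\nu,\qquad\|R_\gamma f_u\|_2=(2\pi)^{d/2}\|u\|_\nu,\qquad\rho_{\beta,p}(f_u)=(2\pi)^{d/p}\|u\|_b.\tag{2}$$
If $|u|\le|u_f|$, then $|\widehat f_u|\le|\widehat f|$. In particular, $\|u_f\|_b\le M$ for $f\in\mathcal F_{\beta,p,L}$.

### 2.2 Solution when the class is known

**The exact constant.** Put $s=\beta-r-d/2$, $n=d+2r+2\gamma$ and
$$\kappa=\frac{s}{\beta+\gamma}=\frac{2s}{n+2s},\qquad\theta=1-\frac\kappa2-\frac{1-\kappa}p,\qquad p_*=\frac n{n+s}.$$
Then $0<p_*<1$, and $\theta$ has the sign of $p-p_*$. For $p<\infty$ let
$$\tau(z)=(1-z)z^{1-p},\qquad z_0=\begin{cases}2(1-p)/(2-p),&p<1,\\0,&p\ge1.\end{cases}$$

When $p_*<p<\infty$, define
$$\sigma=\frac{1-\kappa}{p\theta},\qquad J=\int_0^1\tau(\max\{z,z_0\})^\sigma dz .$$
For $1\le p<\infty$ this is the Beta integral $\mathrm B(1-\sigma(p-1),1+\sigma)$. For $p=\infty$ let $J=(2-\kappa)/\kappa$. When $p>p_*$, the constant is
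$$C_{\beta,p}=\frac{(2\pi)^{-d(1-\theta)}(VJ)^\theta}{\kappa^{\kappa/2}(1-\kappa)^{(1-\kappa)/p}},\qquad V=\frac{2\prod_{j=1}^d\Gamma\big((1+\alpha_j/\theta)/2\big)}{n\,\Gamma\big((d+r/\theta)/2\big)}.\tag{3}$$
At the critical exponent it is
$$C_{\beta,p_*}=(2\pi)^{-d}D,\qquad D=\max_{\|\xi\|=1}|\xi^\alpha|=\prod_{\alpha_j>0}(\alpha_j/r)^{\alpha_j/2}.$$
For $p\ge p_*$ write
$$E=2^{(1-\kappa)(1/p-1)_+}\,C_{\beta,p}\,\epsilon^\kappa L^{1-\kappa}.\tag{4}$$

**The algorithms.** The tuning constants are
$$a=\begin{cases}\delta^2/(\kappa E),&p\ge1,\\2\delta^2/(\kappa E),&p<1,\end{cases}\qquad\lambda=\begin{cases}(1-\kappa)Ea^{p-1}M^{-p},&p<\infty,\\a/M,&p=\infty.\end{cases}\tag{5}$$

The function $\tau$ decreases strictly on $(z_0,1]$, from $t_0=\tau(z_0+)\in(0,\infty]$ to $0$. For $0<t<t_0$ let $k(t)$ be the root of $\tau(z)=t$ in $(z_0,1)$, and let $k(t)=0$ for $t\ge t_0$. For $p=\infty$ let $k(t)=\min\{1,1/t\}$.

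When $p\ge1$ we use
$$A(Y)=\int k(\lambda b)\,y\,d\nu.\tag{6}$$
This is the linear algorithm $\int KY$ with $\widehat K=(2\pi)^{-d}(-i)^r\omega^\alpha\|\omega\|^\gamma k(\lambda b)$.

When $p_*\le p<1$, put
$$Q(t,z)=\min_{x\in\mathbf R}\Big\{(x-z)^2+\frac tp|x|^p\Big\},\qquad\psi(t,z)=z-\frac{Q(t,z+\frac12)-Q(t,z-\frac12)}2,$$
and use the nonlinear filter
$$A(Y)=a\int\psi(\lambda b,\,y/a)\,d\nu.\tag{7}$$

**The result.**

**Theorem 1.** *Let $d\ge1$, let $\alpha$ be any multi-index, and let $\beta>r+d/2$ and $\epsilon,L>0$.*

*(i) If $p_*\le p\le\infty$, then $\Omega(\epsilon,\mathcal F_{\beta,p,L})=C_{\beta,p}\epsilon^\kappa L^{1-\kappa}$ and*
$$\mathcal E_\epsilon(\mathcal F_{\beta,p,L})=2^{(1-\kappa)(1/p-1)_+}\,C_{\beta,p}\,\epsilon^\kappa L^{1-\kappa}.$$
*The minimax error is attained by (6) when $p\ge1$ and by (7) when $p<1$.*

*(ii) If $0<p<p_*$, then both quantities are infinite.*

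The nonlinearity in (7) cannot be avoided.

**Theorem 2.** *Let $0<p<1$. Suppose that, for $Y\in L_2$, the value $A(Y)$ depends only on finitely many integrals $\int K_lY$ with fixed $K_l\in L_2$. Then $e_\epsilon(A,\mathcal F_{\beta,p,L})=\infty$. In particular, every linear algorithm has infinite error.*

These theorems are proved in Sections 3.1 and 3.2.

**Remark 1.** We claim no novelty for the convex range of Theorem 1. For $1\le p<\infty$ it can be derived from Osipenko (2023), Theorems 4 and 5. Problems with a supremum constraint are treated by Magaril-Il'yaev and Osipenko (2004). We include the short proof because Theorem 3 uses the constant. The modulus is computed for all $p$ by maximizing a Lagrangian pointwise, which is the method of Kjellberg (1956).

**Remark 2.** The condition $\beta>r+d/2$ is necessary for the error to tend to zero. Indeed, replacing $f(x)$ by $h^rf(x/h)$ preserves $Tf$, multiplies $\rho_{\beta,p}(f)$ by $h^{-s}$, and multiplies $\|R_\gamma f\|_2$ by $h^{n/2}$. If $s\le0$, we may let $h\to0$ without leaving the class.

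### 2.3 Solution when the class is unknown

**The algorithm.** Let $y_+$ and $y_-$ be the positive and negative parts of $y$. Each part gets its own threshold, and each threshold is calibrated to the whole noise level:
$$t_\pm=\sup\{t>0:\|\min\{y_\pm,t\}\|_\nu\le\delta\}\in(0,\infty].$$
Define
$$A^*(Y)=\int(y_+-t_+)_+\,d\nu-\int(y_--t_-)_+\,d\nu,\tag{8}$$
where a term with an infinite threshold is zero. The algorithm does not depend on $\beta$, $p$ or $L$.

**The result.**

**Theorem 3.** *Let $\epsilon>0$.*

*(i) For every solid class $\mathcal F$, convex or not, $e_\epsilon(A^*,\mathcal F)=\Omega(2\epsilon,\mathcal F)$. In particular,*
$$e_\epsilon(A^*,\mathcal F_{\beta,p,L})=2^\kappa C_{\beta,p}\,\epsilon^\kappa L^{1-\kappa}\tag{9}$$
*simultaneously for all $\beta>r+d/2$, $p_*\le p\le\infty$ and $L>0$.*

*(ii) For every $f\in\mathcal X$ and every $Y$ with $\|Y-R_\gamma f\|_2\le\epsilon$,*
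$$|A^*(Y)-Tf|\le\inf_{K\in L_2}\Big\{\int\Big|i^r\omega^\alpha-(2\pi)^d\|\omega\|^{-\gamma}\overline{\widehat K(\omega)}\Big|\,|\widehat f(\omega)|\,d\omega+2\epsilon\|K\|_2\Big\}.$$

*(iii) For every algorithm $A$ and any two solid classes $\mathcal F$ and $\mathcal F'$,*
$$e_\epsilon(A,\mathcal F)+e_\epsilon(A,\mathcal F')\ge\Omega(2\epsilon,\mathcal F).$$

The proof is in Section 3.3.

**Remark 3.** Part (iii) shows that the constant in (9) is optimal in two senses.

- Fix $\epsilon,\beta,p$. If $e_\epsilon(A,\mathcal F_{\beta,p,L})\le c\,\epsilon^\kappa L^{1-\kappa}$ for all $L$, then $c\ge2^\kappa C_{\beta,p}$. To see this, take $\mathcal F'=\mathcal F_{\beta,p,L'}$ and let $L'\to0$.
- Suppose that algorithms $A_\epsilon$ attain the optimal rate on a single class $\mathcal F'$ from Theorem 1(i) with smoothness $\beta'>\beta$. Their error on $\mathcal F'$ is $o(\epsilon^\kappa)$, and hence
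$$\liminf_{\epsilon\to0}\epsilon^{-\kappa}e_\epsilon(A_\epsilon,\mathcal F_{\beta,p,L})\ge2^\kappa C_{\beta,p}L^{1-\kappa}.$$

Compared with Theorem 1, adaptation therefore costs exactly the factor $2^{\kappa-(1-\kappa)(1/p-1)_+}$. Once $L$ is unknown, ignorance of $\beta$ and $p$ costs nothing more.

**Remark 4.** The thresholds follow the discrepancy principle. The use of solidity to bound a thresholding error by a modulus of continuity comes from Donoho et al. (1995). Their argument needs a bound on the noise in each coordinate, which $L_2$ noise does not provide. The separate treatment of the two signs in (8) replaces that bound.

### 2.4 Discussion on the smoothness conditions

#### 2.4.1 General integral constraints

Algorithm (7) processes each frequency separately. Algorithms of this form are optimal under much more general conditions, including inhomogeneous weights and bounds on the measure of the spectrum.

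Let $\varphi:\mathbf R^d\times[0,\infty)\to[0,\infty)$ be Borel measurable, even in $\omega$ and nondecreasing in its second argument, with $\varphi(\omega,0)=0$. Put
$$\mathcal F_\varphi=\Big\{f\in\mathcal X:\int\varphi(\omega,|\widehat f(\omega)|)\,d\omega\le1\Big\},\qquad\varphi_\omega(x)=\frac{\varphi(\omega,|\omega^\alpha|\,\|\omega\|^{2\gamma}|x|)}{|\omega^\alpha|^2\|\omega\|^{2\gamma}}.$$
For $\mu=(\mu_1,\mu_2)\in[0,\infty)^2$ define
$$H_\mu(\omega)=\sup_{x_1,x_2\in\mathbf R}\Big\{x_1-x_2-\frac{\mu_1}2(x_1-x_2)^2-\mu_2\varphi_\omega(x_1)-\mu_2\varphi_\omega(x_2)\Big\},$$
$$U_\mu^\pm(\omega,z)=\sup_{x\in\mathbf R}\{\pm x-\mu_1(x-z)^2-\mu_2\varphi_\omega(x)\}.$$

**Theorem 4.** *We have*
$$\mathcal E_\epsilon(\mathcal F_\varphi)=\min_{\mu_1,\mu_2\ge0}\Big\{\mu_1\delta^2+\mu_2+\frac12\int H_\mu\,d\nu\Big\}.$$
*If this value is finite and $\mu$ is a minimizer, then an optimal algorithm is*
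$$A(Y)=\frac12\int\big[U_\mu^+(\omega,y(\omega))-U_\mu^-(\omega,y(\omega))\big]\,d\nu(\omega).$$

The proof is in Section 3.4.

#### 2.4.2 High dimensions

Let $r=\gamma=0$, fix $s>0$ and $1\le p\le\infty$, and let $d\to\infty$. Then $V$ is the volume of the unit ball, $\log J=O(\log d)$, and $\theta=1-1/p+O(1/d)$. Stirling's formula and (3) give
$$C_{\beta,p}^{1/d}\sim(2\pi)^{-1/p}(2\pi e/d)^{(1-1/p)/2},\qquad(C_{\beta,2}/C_{\beta,1})^{1/d}\sim(8\pi^3e/d)^{1/4}.$$
Thus the growth of $C_{\beta,2}/C_{\beta,1}$ that Klemelä (n.d.) observed numerically for $d\le10$ does not persist. The ratio tends to zero.

### 2.5 Statistical applications

Consider the Gaussian white noise model $dY_\epsilon=R_\gamma f\,dx+\epsilon\,dW$ on $\mathbf R^d$. In the next theorem the suprema run over $f\in\mathcal F_{\beta,p,L}$ with $R_\gamma f\in L_2$.

**Theorem 5.** *(i) If $1\le p\le\infty$, then*
$$\inf_{K\in L_2}\sup_f\mathsf E_f\Big|\int K\,dY_\epsilon-Tf\Big|^2=\kappa^\kappa(1-\kappa)^{1-\kappa}\big(C_{\beta,p}\epsilon^\kappa L^{1-\kappa}\big)^2.$$

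*(ii) If $0<p<1$, then $\sup_f\mathsf E_f|\widehat T-Tf|^2=\infty$ for every estimator $\widehat T$.*

Part (i) is the calibration of Donoho and Liu (1991), applied with the exact constant. Part (ii) shows that the correspondence between recovery and estimation breaks down for $p_*\le p<1$. In that range the recovery error is of order $\epsilon^\kappa$, but no estimator has bounded risk. The proof is in Section 3.5.

## 3 Proofs

We use two standard facts. First, if $f_1,f_2\in\mathcal F$ and $\|R_\gamma(f_1-f_2)\|_2\le2\epsilon$, then $Y=R_\gamma(f_1+f_2)/2$ is possible data for both functions. Hence
$$\mathcal E_\epsilon(\mathcal F)\ge|Tf_1-Tf_2|/2.\tag{10}$$

Second, the range of a finite nonatomic vector measure with values in $\mathbf R^j$ is convex (Lyapunov 1940). We apply this on the Borel sets that are symmetric about the origin. For even $h_1,\dots,h_j\in L_1(\nu)$ and $0<w<1$, it yields a symmetric set $B$ with
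$$\int_Bh_l\,d\nu=w\int h_l\,d\nu,\qquad l=1,\dots,j.\tag{11}$$

### 3.1 Proof of Theorem 1

For $p<\infty$ and $t>0$ let
$$\phi_t(x)=x-\frac{x^2}2-\frac tp|x|^p,\qquad\Phi(t)=\max_{x\in\mathbf R}\phi_t(x).$$

**Lemma 6.** *We have $\Phi(t)=\phi_t(k(t))$ and $tk(t)^p=k(t)-k(t)^2$.*

*Proof.* The second identity follows from the definition of $k$. For the first, only $x\ge0$ matters, and $\phi_t'(x)=x^{p-1}(\tau(x)-t)$ for $x>0$. When $p\ge1$, concavity gives the claim.

Let $p<1$. Write $\phi_t(x)=x^p(h(x)-t)/p$ with $h(x)=px^{1-p}(1-x/2)$. The function $h$ is largest at $z_0$, and $h(z_0)=\tau(z_0)=t_0$. So $x=0$ is a maximizer when $t\ge t_0$. When $t<t_0$ the maximum is positive, and a maximizer satisfies $\tau(x)=t<h(x)$. The inequality $\tau(x)<h(x)$ is equivalent to $x>z_0$. Hence $x=k(t)$. □

Put $W=(2\pi)^{d(1-\theta)}C_{\beta,p}$, so that $W\delta^\kappa M^{1-\kappa}=C_{\beta,p}\epsilon^\kappa L^{1-\kappa}$.

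**Lemma 7.** *Let $p>p_*$ and $\delta_1,M_1>0$. Put*
$$S=W\delta_1^\kappa M_1^{1-\kappa},\qquad a=\frac{\delta_1^2}{\kappa S},\qquad\lambda=\frac{(1-\kappa)Sa^{p-1}}{M_1^p},$$
*with $\lambda=a/M_1$ if $p=\infty$. Then $v=a\,k(\lambda b)$ satisfies*
$$\int v\,d\nu=S,\qquad\|v\|_\nu=\delta_1,\qquad\|v\|_b=M_1.$$
*If $p<\infty$, then also $a\int\Phi(\lambda b)\,d\nu=\theta S$.*

*Proof.* Let $p<\infty$. Use polar coordinates $\omega=\varrho\xi$, with counting measure on the sphere when $d=1$. Then
$$d\nu=|\xi^\alpha|^2\varrho^{n-1}d\varrho\,d\xi,\qquad b=|\xi^\alpha|^{p-2}\varrho^m,\qquad m=p(n+s)-n=p\theta(n+2s).\tag{12}$$
Here $m>0$, $\sigma=n/m$ and $2+(2-p)\sigma=1/\theta$. Consequently
$$\nu\{b<t\}=\frac{t^\sigma}n\int_{\|\xi\|=1}|\xi^\alpha|^{1/\theta}d\xi=Vt^\sigma.\tag{13}$$
For $0<z<1$, we have $k(t)>z$ if and only if $t<\tau(\max\{z,z_0\})$. Integration over $z$ gives
$$I:=\int k(b)\,d\nu=VJ.$$
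This is finite because $1-\sigma(p-1)=ps/m>0$.

Write $\int bk(b)^pd\nu=\chi I$. By Lemma 6, $\int k(b)^2d\nu=(1-\chi)I$. Let $G(l)=\int\Phi(lb)\,d\nu$ for $l>0$. By (13), $G(l)=l^{-\sigma}G(1)$. Also
$$G(l)\ge\int\phi_{lb}(k(b))\,d\nu=I\Big(\frac{1+\chi}2-\frac{l\chi}p\Big),$$
with equality at $l=1$. The two sides therefore have the same derivative at $l=1$, which gives
$$\sigma\Big(\frac{1+\chi}2-\frac\chi p\Big)=\frac\chi p.$$
This linear equation has a nonzero constant term, and $1-\kappa$ solves it. Thus $\chi=1-\kappa$.

Now take arbitrary $a,\lambda>0$ and put $N=\lambda^{-\sigma}I$. By (13), $v=a\,k(\lambda b)$ satisfies
$$\int v\,d\nu=aN,\qquad\|v\|_\nu^2=\kappa a^2N,\qquad\|v\|_b^p=\frac{(1-\kappa)a^pN}\lambda,\qquad\int\Phi(\lambda b)\,d\nu=\theta N.\tag{14}$$

If $p=\infty$, then $b=|\xi^\alpha|\varrho^{n+s}$ and $2-p_*=1/\theta$, so $\nu\{b<t\}=Vt^{p_*}$. Hence
$$I=\int k(b)\,d\nu=\frac V{1-p_*}=VJ,\qquad\int k(b)^2d\nu=\frac{2V}{2-p_*}=\kappa I.$$
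The first two identities in (14) then hold with $N=\lambda^{-p_*}I$, and $\|v\|_b=a/\lambda$.

In both cases substitution shows that $\int v\,d\nu=W\|v\|_\nu^\kappa\|v\|_b^{1-\kappa}$. The ratio $\|v\|_\nu/\|v\|_b$ is a constant times a positive power of $\lambda$. So $a$ and $\lambda$ can be chosen to make $\|v\|_\nu=\delta_1$ and $\|v\|_b=M_1$. For this choice $aN=S$, and the formulas for the two norms force the stated values of $a$ and $\lambda$. □

The next lemma replaces Hölder's inequality when the class is not convex.

**Lemma 8.** *Let $c\ge0$ and $P:\mathbf R\to[0,\infty)$. Suppose that*
$$H=\sup_{x_1,x_2}\Big\{x_1-x_2-\frac c2(x_1-x_2)^2-P(x_1)-P(x_2)\Big\}<\infty.$$
*Then the functions $U^\pm(z)=\sup_x\{\pm x-c(x-z)^2-P(x)\}$ are finite, and for all $x,z\in\mathbf R$,*
$$\Big|x-\frac{U^+(z)-U^-(z)}2\Big|\le c(x-z)^2+P(x)+\frac H2 .$$

*Proof.* Since $(x_1-z)^2+(x_2-z)^2\ge(x_1-x_2)^2/2$, we have $U^+(z)+U^-(z)\le H$. Neither term is $-\infty$, so both are finite. For either sign, the definition of $U^\pm$ gives
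$$\pm\Big(x-\frac{U^+-U^-}2\Big)=(\pm x-U^\pm)+\frac{U^++U^-}2\le c(x-z)^2+P(x)+\frac H2.\qquad\square$$

**Upper bound for $p\ge1$.** Apply Lemma 7 with $(\delta_1,M_1)=(\delta,M)$. Then $S=E$, and $a,\lambda$ are those of (5). Let $f\in\mathcal F_{\beta,p,L}$, and write $u=u_f$ and $k=k(\lambda b)=v/a$. By (1),
$$|A(Y)-Tf|\le\delta\|k\|_\nu+\int(1-k)|u|\,d\nu .$$
We claim that
$$\delta\|k\|_\nu=\kappa E,\qquad\int(1-k)|u|\,d\nu\le(1-\kappa)E.\tag{15}$$
The first identity holds because $\delta\|k\|_\nu=\delta^2/a$.

For $p<\infty$ we have $1-k(t)\le tk(t)^{p-1}$, with $0^0=1$. By Hölder's inequality, the integral in (15) is at most
$$\lambda a^{1-p}\int bv^{p-1}|u|\,d\nu\le\lambda a^{1-p}M^p=(1-\kappa)E.$$
For $p=\infty$ we have $|u|\le M/b=v$ wherever $k<1$. The integral is then at most $\int(v-v^2/a)\,d\nu=(1-\kappa)E$. This proves (15), so algorithm (6) has error at most $E$.

**Upper bound for $p_*\le p<1$.** Apply Lemma 8 with $c=1$ and $P(x)=t|x|^p/p$. The inequality $|x_1-x_2|^p\le|x_1|^p+|x_2|^p$ gives $H\le\Phi(t)$. Completing the square gives
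$$U^\pm(z)=\pm z+\tfrac14-Q(t,z\pm\tfrac12),$$
so that $(U^+-U^-)/2=\psi(t,\cdot)$.

Take $t=\lambda b$, $x=u_f/a$ and $z=y/a$. Multiply the inequality of Lemma 8 by $a$ and integrate. By (1) and (5),
$$\begin{aligned}\int|u_f-a\psi(\lambda b,y/a)|\,d\nu&\le\frac{\delta^2}a+\frac{\lambda a^{1-p}M^p}p+\frac a2\int\Phi(\lambda b)\,d\nu\\&=(1-\theta)E+\frac a2\int\Phi(\lambda b)\,d\nu.\end{aligned}\tag{16}$$
It remains to show that the last term equals $\theta E$.

If $p>p_*$, apply Lemma 7 with $(\delta_1,M_1)=(2\delta,2^{1/p}M)$. Then $S=2E$, and $a,\lambda$ are again those of (5). The last term is $\theta S/2=\theta E$.

If $p=p_*$, then
$$\theta=0,\qquad z_0=\kappa,\qquad 2-p=\frac2{2-\kappa},\qquad E=D(2\delta^2)^{\kappa/2}M^{1-\kappa}.$$
Hence $(E/D)^{2-p}=(2\delta^2)^{1-p}M^p$, and (5) gives $\lambda D^{p-2}=(1-\kappa)\kappa^{1-p}=t_0$. Formula (12) holds with $m=0$, so $b\ge D^{p-2}$. Therefore $\lambda b\ge t_0$ and $\Phi(\lambda b)=0$.

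Thus (7) converges absolutely for all possible data, and its error is at most $E$.

**Lower bound for the modulus.** For $p>p_*$, Lemma 7 and (2) give
$$\Omega(\epsilon,\mathcal F_{\beta,p,L})\ge C_{\beta,p}\epsilon^\kappa L^{1-\kappa}.\tag{17}$$

Let $p\le p_*$, and let $b_1>0$ satisfy $\nu\{b\le b_1\}=\infty$. Put $h=(b_1\delta^2M^{-p})^{1/(2-p)}$. Choose a bounded symmetric set $B\subset\{b\le b_1\}$ with $\nu(B)=\delta^2/h^2$. Then $v=h\mathbf 1_B$ satisfies
$$\|v\|_\nu=\delta,\qquad\|v\|_b\le M,\qquad\int v\,d\nu=\delta^2/h .$$

If $p<p_*$, then $m<0$ in (12), so every $b_1>0$ is allowed. Letting $b_1\to0$ gives $\Omega=\infty$. If $p=p_*$, every $b_1>D^{p-2}$ is allowed. As $b_1\downarrow D^{p-2}$, we have $\delta^2/h\to D\delta^\kappa M^{1-\kappa}$. So (17) holds in this case too.

**Lower bound for the minimax error.** Taking $f_2=-f_1$ in (10) gives $\mathcal E_\epsilon\ge\Omega(\epsilon,\cdot)$. Together with the preceding steps, this proves (ii), and it proves (i) for $p\ge1$.

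Let $p_*\le p<1$. Take $f\in\mathcal X$ with $\rho_{\beta,p}^p(f)\le2L^p$ and $\|R_\gamma f\|_2\le2\epsilon$. Choose a centered ball $B$ that carries half of the integral defining $\rho^p_{\beta,p}(f)$, and put
$$\widehat f_1=\widehat f\,\mathbf 1_B,\qquad\widehat f_2=-\widehat f\,\mathbf 1_{B^c}.$$
Both functions belong to $\mathcal F_{\beta,p,L}$, and $f_1-f_2=f$. The upper bound, (10) and (17) now give
$$E\ge\mathcal E_\epsilon(\mathcal F_{\beta,p,L})\ge\tfrac12\,\Omega(2\epsilon,\mathcal F_{\beta,p,2^{1/p}L})\ge\tfrac12C_{\beta,p}(2\epsilon)^\kappa(2^{1/p}L)^{1-\kappa}=E.$$
Equality holds throughout. Since $\epsilon$ and $L$ are arbitrary, both formulas in (i) follow. □

**Remark 5.** Theorem 1 is unchanged if $f$ is required to be a Schwartz function and $Y=R_\gamma g$ with $g$ a Schwartz function. Only the lower bounds need checking. For each function used in (10), truncate $\|\omega\|^{\beta+d/2-d/p}\widehat f$ so that it is bounded and supported in an annulus. Then convolve it with a narrow, smooth, even probability density of compact support.

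These operations change $Tf$, and $R_\gamma f$ in $L_2$, arbitrarily little. They do not increase $\rho_{\beta,p}$ when $p\ge1$, and by bounded convergence they increase it arbitrarily little when $p<1$. Multiplication by a constant close to one restores the constraints.

### 3.2 Proof of Theorem 2

Let $\mathcal S$ be the space of bounded even functions with bounded support. Since $q>-d$, every $u\in\mathcal S$ has $\|u\|_b<\infty$. By (2) and the Riesz representation theorem, there are even $h_l\in L_2(\nu)$ such that
$$\int K_l\,R_\gamma f_u=\int h_lu\,d\nu,\qquad u\in\mathcal S.$$

Because $\nu(\mathbf R^d)=\infty$, the functional $u\mapsto\int u\,d\nu$ on $\mathcal S$ is unbounded with respect to $\|\cdot\|_\nu$. It is therefore not a linear combination of the functionals $\int h_lu\,d\nu$. So for each $N>0$ there is $u\in\mathcal S$ with $\int u\,d\nu=N$ and $\int h_lu\,d\nu=0$ for all $l$.

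Apply (11) to $u$, $b|u|^p$ and the functions $h_lu$, and put $v=u\mathbf 1_B/w$. Then
$$\int v\,d\nu=N,\qquad\int h_lv\,d\nu=0,\qquad\|v\|_b^p=w^{1-p}\|u\|_b^p.$$
For small $w$, both $f_v$ and $-f_v$ belong to the class. The algorithm takes the same value on their exact data, so its error is at least $N$. This holds for every $N$.

Finally, taking $f=0$ shows that a linear algorithm with finite error is bounded on $L_2$. It then has the form $\int KY$ on $L_2$, which we have just excluded. □

### 3.3 Proof of Theorem 3

**Upper bound.** Let $f\in\mathcal X$, $u=u_f$ and $\zeta=y-u$. Then $u\in L_1(\nu)$ and $\|\zeta\|_\nu\le\delta$. For $0<t<\infty$,
$$\min\{y_\pm,t\}\le\min\{|u|,t\}+|\zeta|\in L_2(\nu),\qquad(y_\pm-t)_+\le|u|+\zeta^2/t\in L_1(\nu).$$
By dominated convergence, $\|\min\{y_\pm,t\}\|_\nu$ is continuous in $t$ and tends to $0$ as $t\to0$. So $t_\pm>0$, and (8) is well defined.

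Put
$$g_\pm=(y_\pm-t_\pm)_+,\qquad c_\pm=y_\pm-g_\pm=\min\{y_\pm,t_\pm\},\qquad\Delta_\pm=\int(u_\pm-g_\pm)\,d\nu .$$
We have $\|c_\pm\|_\nu\le\delta$, with equality when $t_\pm<\infty$. Taking positive or negative parts is a contraction, so $\|u_\pm-y_\pm\|_\nu\le\delta$.

We first show that $\Delta_\pm\ge0$. If $t_+=\infty$, then $g_+=0$ and $\Delta_+\ge0$. Otherwise $c_+\le t_+$, with equality wherever $g_+>0$. The Cauchy–Schwarz inequality gives
$$\begin{aligned}t_+\int u_+d\nu\ge\int c_+u_+\,d\nu&=\int c_+g_+\,d\nu+\|c_+\|_\nu^2+\int c_+(u_+-y_+)\,d\nu\\&\ge t_+\int g_+\,d\nu+\delta^2-\delta^2.\end{aligned}$$
Thus $\Delta_+\ge0$. The same argument gives $\Delta_-\ge0$.

By (1), $Tf-A^*(Y)=\Delta_+-\Delta_-$. This is a difference of two nonnegative numbers, so
$$|A^*(Y)-Tf|\le\max\{\Delta_+,\Delta_-\}.$$
Choose the sign that attains the maximum, and put $v=(u_\pm-g_\pm)_+$. Then $v$ is even, and
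$$\Delta_\pm\le\int v\,d\nu,\qquad0\le v\le|u|,\qquad\|v\|_\nu\le\|u_\pm-y_\pm\|_\nu+\|c_\pm\|_\nu\le2\delta .$$
By (2), the function $f_v$ therefore satisfies
$$|A^*(Y)-Tf|\le Tf_v,\qquad|\widehat f_v|\le|\widehat f|,\qquad\|R_\gamma f_v\|_2\le2\epsilon.\tag{18}$$
Every solid class that contains $f$ also contains $f_v$. Hence $e_\epsilon(A^*,\mathcal F)\le\Omega(2\epsilon,\mathcal F)$.

For $K\in L_2$, Plancherel's identity gives
$$Tf_v=\int\Big(i^r\omega^\alpha-(2\pi)^d\|\omega\|^{-\gamma}\overline{\widehat K}\Big)\widehat f_v\,d\omega+\int K\,R_\gamma f_v .$$
Together with (18), this proves (ii).

**Lower bound.** Let $f\in\mathcal F$ with $\|R_\gamma f\|_2\le2\epsilon$. Then $Y=R_\gamma f/2$ is possible data both for $f$ and for $0\in\mathcal F'$. Hence
$$|Tf|\le|A(Y)-Tf|+|A(Y)|\le e_\epsilon(A,\mathcal F)+e_\epsilon(A,\mathcal F'),$$
which proves (iii).

The upper bound shows that $e_\epsilon(A^*,\{0\})=0$. So (iii) with $\mathcal F'=\{0\}$ gives equality in (i). Formula (9) follows from Theorem 1. □

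### 3.4 Proof of Theorem 4

Since $\varphi_\omega(x)$ is nondecreasing in $|x|$, the suprema defining $H_\mu$ and $U_\mu^\pm$ may be restricted to rational points. These functions are therefore measurable. Also $H_\mu\ge0$.

**Upper bound.** Fix $\mu$ with $\int H_\mu\,d\nu<\infty$. For $f\in\mathcal F_\varphi$ we have $\int\varphi_\omega(u_f)\,d\nu\le1$. At almost every $\omega$, apply Lemma 8 with $c=\mu_1$, $P=\mu_2\varphi_\omega$, $x=u_f(\omega)$ and $z=y(\omega)$. Integration shows that the stated algorithm has error at most $\mu_1\delta^2+\mu_2+\frac12\int H_\mu\,d\nu$.

**Lower bound.** Let $\mathcal C\subset\mathbf R^3$ consist of all finite vectors
$$(c_1,c_2,c_3)=\int\Big(u_1-u_2,\ (u_1-u_2)^2,\ \varphi_\omega(u_1)+\varphi_\omega(u_2)\Big)d\nu$$
with even $u_1,u_2\in L_1(\nu)$. This set is convex. Indeed, given two pairs, apply (11) to the difference of their integrands, and use the first pair on $B$ and the second on $B^c$. Put
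$$Z=\sup\{c_1:c\in\mathcal C,\ c_2\le4\delta^2,\ c_3\le2\}.$$

Take a pair with $c_2\le4\delta^2$ and $c_3\le2$. Replace $(u_1,u_2)$ by $(-u_2,-u_1)$ on the centered ball of radius $\varrho$. This leaves $c$ unchanged. As $\varrho$ runs from $0$ to $\infty$, the difference $\int\varphi_\omega(u_1)\,d\nu-\int\varphi_\omega(u_2)\,d\nu$ moves continuously to its negative. For some $\varrho$ it vanishes, and then $f_{u_1},f_{u_2}\in\mathcal F_\varphi$. By (10),
$$\mathcal E_\epsilon(\mathcal F_\varphi)\ge Z/2 .$$
If $Z=\infty$, this and the upper bound prove the theorem.

Let $Z<\infty$. The point $0\in\mathcal C$ satisfies both constraints strictly. The Lagrange multiplier theorem for convex problems gives $\mu_1,\mu_2\ge0$ such that
$$c_1-\frac{\mu_1}2c_2-\mu_2c_3\le Z-2\mu_1\delta^2-2\mu_2,\qquad c\in\mathcal C.\tag{19}$$

Enumerate the rational pairs $(x_1,x_2)$, starting with $(0,0)$. Let $H^{(j)}$ be the maximum, over the first $j$ pairs, of the expression defining $H_\mu$. Then $0\le H^{(j)}\uparrow H_\mu$. Let $(u_1(\omega),u_2(\omega))$ be the first pair that attains $H^{(j)}(\omega)$, and replace it by $(0,0)$ outside
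$$B_l=\{\omega:\|\omega\|\le l,\ \varphi_\omega(u_1)+\varphi_\omega(u_2)\le l\}.$$
The resulting pair defines a point of $\mathcal C$, at which the left side of (19) is $\int_{B_l}H^{(j)}d\nu$. Let $l\to\infty$ and then $j\to\infty$. Monotone convergence gives
$$\mu_1\delta^2+\mu_2+\frac12\int H_\mu\,d\nu\le\frac Z2\le\mathcal E_\epsilon(\mathcal F_\varphi).\qquad\square$$

### 3.5 Proof of Theorem 5

**The case $p\ge1$.** Put $t=\epsilon\sqrt{\kappa/(1-\kappa)}$ and $\Omega_t=C_{\beta,p}t^\kappa L^{1-\kappa}$. A kernel $K$ with maximal absolute bias $B_K$ has maximal risk $B_K^2+\epsilon^2\|K\|_2^2$. By the definition of the modulus and Theorem 1, $\Omega_t\le B_K+t\|K\|_2$. The Cauchy–Schwarz inequality gives
$$B_K^2+\epsilon^2\|K\|_2^2\ge\frac{\Omega_t^2}{1+t^2/\epsilon^2}=(1-\kappa)\Omega_t^2,$$
which is the asserted value.

By (15), the kernel of (6) for noise level $t$ has $B_K\le(1-\kappa)\Omega_t$ and $t\|K\|_2=\kappa\Omega_t$. So it attains this value.

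**The case $p<1$.** Fix $N>0$, put $h=\delta/\sqrt N$, and let $B$ be the centered ball with $\nu(B)=N$. Choose $0<w<1$ so small that
$$w^{1-p}h^p\int_Bb\,d\nu\le M^p/8 .$$
Divide $B$ into concentric shells $B_1,\dots,B_j$ of equal $\nu$-measure. Let $\eta_1,\dots,\eta_j$ be independent Bernoulli variables with mean $w$, and put
$$u=\frac hw\sum_{l=1}^j\eta_l\mathbf 1_{B_l}.$$

By Markov's inequality, $\|u\|_b\le M$ with probability at least $7/8$. By the law of large numbers, $Tf_u\to\delta\sqrt N$ in probability as $j\to\infty$. So for large $j$, with probability at least $3/4$,
$$f_u\in\mathcal F_{\beta,p,L}\qquad\text{and}\qquad Tf_u\ge\delta\sqrt N/2.\tag{20}$$

Let $\bar P$ be the mixture of the distributions $P_{f_u}$, and let $u'$ be an independent copy of $u$. The Gaussian likelihood formula and (2) give
$$\mathsf E_0\Big(\frac{d\bar P}{dP_0}\Big)^2=\mathsf E\exp\Big(\delta^{-2}\int uu'\,d\nu\Big)=\Big[1+w^2\big(e^{1/(w^2j)}-1\big)\Big]^j\longrightarrow e .$$
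Hence, for large $j$, every event $G$ satisfies $\bar P(G)\le\sqrt{3P_0(G)}$.

Suppose that $\widehat T$ has maximal risk at most $\delta^2N/160$. Then $P_f(|\widehat T-Tf|\ge\delta\sqrt N/4)\le1/10$ on the class. Let $G=\{\widehat T\ge\delta\sqrt N/4\}$. We get $P_0(G)\le1/10$, whereas (20) gives
$$\bar P(G)\ge\frac34\cdot\frac9{10}>\sqrt{3/10}.$$
This is a contradiction. Since $N$ is arbitrary, the maximal risk is infinite. □

## 4 Discussion

The recovery problem has three regimes. For $p\ge1$ a linear filter is optimal, and the minimax error equals the modulus of continuity. For $p_*\le p<1$ the order $\epsilon^\kappa$ persists, but the algorithm must be nonlinear. The hardest pair of functions then has disjoint spectra, which produces the factor $2^{(1-\kappa)(1/p-1)}$. For $p<p_*$ no algorithm has finite error.

Theorems 1, 2 and 4 use the fact that the frequency measure has no atoms. The proof of Theorem 3 uses neither this fact nor the homogeneity of the weights. It therefore applies to Fourier series and to other convolution operators with a nonvanishing symbol. It does require real-valued functions and a known noise level.

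In the white noise model with $p\ge1$, Theorem 5 concerns linear estimators only. We do not determine the exact constant among all estimators in that model.

## References

Barza, S., Burenkov, V., Pečarić, J. and Persson, L.-E. (1998), 'Sharp multidimensional multiplicative inequalities for weighted $L_p$ spaces with homogeneous weights', *Math. Inequal. Appl.* **1**, 53–67.

Bauer, F. and Munk, A. (2007), 'Optimal regularization for ill-posed problems in metric spaces', *J. Inverse Ill-Posed Probl.* **15**, 137–148.

Cai, T. T. and Low, M. G. (2004), 'Minimax estimation of linear functionals over nonconvex parameter spaces', *Ann. Statist.* **32**, 552–576.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Ann. Statist.* **22**, 238–270.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995), 'Wavelet shrinkage: asymptopia?', *J. Roy. Statist. Soc. B* **57**, 301–369.

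Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence III', *Ann. Statist.* **19**, 668–701.

Donoho, D. L. and Low, M. G. (1992), 'Renormalization exponents and optimal pointwise rates of convergence', *Ann. Statist.* **20**, 944–970.

Goldenshluger, A. and Pereverzev, S. V. (2000), 'Adaptive estimation of linear functionals in Hilbert scales from indirect white noise observations', *Probab. Theory Relat. Fields* **118**, 169–186.

Kjellberg, B. (1956), 'A note on an inequality', *Ark. Mat.* **3**, 293–294.

Klemelä, J. (n.d.), 'Optimal recovery and statistical estimation in $L_p$ Sobolev classes', manuscript, Institut für Angewandte Mathematik, Universität Heidelberg.

Klemelä, J. and Tsybakov, A. B. (2004), 'Exact constants for pointwise adaptive estimation under the Riesz transform', *Probab. Theory Relat. Fields* **129**, 441–467.

Levin, V. I. (1948), 'Exact constants in inequalities of the Carlson type', *Dokl. Akad. Nauk SSSR* **59**, 635–638.

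Lyapunov, A. A. (1940), 'Sur les fonctions-vecteurs complètement additives', *Izv. Akad. Nauk SSSR Ser. Mat.* **4**, 465–478.

Magaril-Il'yaev, G. G. and Osipenko, K. Yu. (2004), 'Optimal recovery of values of functions and their derivatives from inaccurate data on the Fourier transform', *Sb. Math.* **195**, 1461–1476.

Micchelli, C. A. and Rivlin, T. J. (1977), A survey of optimal recovery, *in* 'Optimal Estimation in Approximation Theory', Plenum, New York, pp. 1–54.

Morozov, V. A. (1966), 'On the solution of functional equations by the method of regularization', *Soviet Math. Dokl.* **7**, 414–417.

Osipenko, K. Yu. (2016), 'Optimal recovery of operators and multidimensional Carlson type inequalities', *J. Complexity* **32**, 53–73.

Osipenko, K. Yu. (2023), 'Optimal recovery and generalized Carlson inequality for weights with symmetry properties', arXiv:2303.10355.

Pagliarin, F. and Simonov, N. (2026), 'From weighted Carlson–Levin inequalities to weighted Gagliardo–Nirenberg inequalities', arXiv:2608.22986.

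Taikov, L. V. (1969), 'Kolmogorov type inequalities and the best formulas of numerical differentiation', *Math. Notes* **4**, 233–238.
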